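# A Conductance Bound on the Slow Modes of Hierarchical Overlapping Coordination for Separable Convex Problems with Perturbed Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) solves a design problem by cycling through two or more decompositions. Active or nearly active inequalities can make it stall or slow down in as many independent directions as there are linking variables. This article bounds the number of these slow modes in advance. The problems considered have a separable, strictly convex objective, bounded variables, and linear constraints whose normalized right-hand sides carry independent Gaussian errors of size $\sigma$. For a fixed number of decompositions, the quadratic model at the optimum has $O(C\sigma^{-2}\log\kappa+\log(1/p))$ slow modes, except with probability $p$. Here $\kappa\ge2$ bounds a condition number, and $C$ is an electrical conductance computed from the sparsity pattern alone. On a planar mesh, $C$ can be kept bounded per subproblem, however large the subproblems are. The bound is sharp up to the factor $\log\kappa$. For two decompositions whose convergence gap is at least $1/\kappa$, extrapolating from $l$ HOC iterations reduces the error in the model by an expected factor of at most $\kappa^{3l}e^{-\sigma^2l^2/(8C)}$.

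**Keywords:** decomposition methods, hierarchical coordination, smoothed analysis, effective conductance, barrier methods

## 1. Introduction

A large design model is seldom optimized in one piece. Some linking variables are held fixed, so that the rest of the model separates into subproblems for different teams or solvers. Hierarchical overlapping coordination (HOC) uses several such decompositions in turn. A variable that is fixed in one decomposition is optimized in another.

HOC was formulated by Macko and Haimes [8]. Park, Michelena, Kulkarni and Papalambros [11] gave a rank test that guarantees its convergence for linearly constrained convex problems, and nonlinear constraints were treated in [10]. Two difficulties remain.

The first concerns inequalities. The rank test counts every inequality as a row, so it fails whenever all variables have bounds [11, Remark 4.4]. The sharper condition in [11, Theorem 4.1] requires the active set at the limit, which is unknown. The second difficulty is that a rank test says nothing about speed. The closing question of [11] is whether the observed computational advantage extends to a wider range of problems.

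Both difficulties can be measured by the number $\nu$ of *slow modes* in the quadratic model at the optimum. These are the independent directions in which no decomposition makes substantial progress, and they include every direction in which the row space criterion of [11] fails. When $\nu$ is small, one small additional subproblem repairs the method. In the worst case, $\nu$ equals the number of linking variables of a decomposition, regardless of the overlap.

In this article we show that a small random perturbation of the right-hand side replaces this count by an electrical conductance $C$. The setting is that of smoothed analysis [18]. We assume a separable, strictly convex objective, bounded variables, and independent Gaussian errors of size $\sigma$ in the normalized right-hand sides. All other data are arbitrary. There are three main results.

1. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of the coupling between two sets of variables in the quadratic model, and let $C$ be the conductance between the sets. Counting infeasible instances as zero,
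$$\mathbb E[\tau_1\cdots\tau_l]\le e^{-\sigma^2l^2/(8C)}.$$
No condition number, multiplier bound or problem size appears (Theorem 3.3).
2. For any fixed number of decompositions, $\nu=O(1+C\sigma^{-2}\log\kappa)$ with an exponential tail bound, on the event that a condition number is at most $\kappa$ (Theorem 4.1).
3. For two decompositions, if the convergence gap is also at least $1/\kappa$, extrapolated HOC converges superlinearly on the model after $O(1+C\sigma^{-2}\log\kappa)$ iterations (Theorem 4.4). A related bound covers the Newton steps of a barrier method for linear programming (Corollary 4.5).

For example, cut a square planar mesh with $n$ variables at one third and at two thirds of its width. There are of order $\sqrt n$ linking variables, but $C=O(1)$.

Several lines of earlier work are close to this one. Shin, Anitescu and Zavala [15, 16] prove exponential decay of sensitivity and convergence of overlapping decomposition under uniform regularity conditions; linear programs are treated in [17]. The overlap required by those estimates grows polynomially with the relevant condition numbers. Here conditioning enters only logarithmically, and some modes may cross the overlap without decaying at all.

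Low-rank coupling between distant regions is known for uniformly elliptic equations, with constants that depend on the contrast of the coefficients [2]. Spectral coarse spaces [6, 19] remove the dependence of the convergence rate on contrast, but their dimension can grow with the number of stiff channels across an interface. Our result bounds the number of such channels that an optimization problem can create through its own solution.

The proof borrows from statistical mechanics. Comparing two opposite deformations is Pfister's argument [12], and the resulting type of exponent goes back to McBryan and Spencer [9]. Cipolloni et al. [3] apply such deformations to random band matrices. Conjugation by exponential weights is due to Combes and Thomas [4]. The scale $\sigma^{-2}$ is that of Imry and Ma [7]; see [5] for quantitative results on averaged boundary effects. The step that appears to be new is to use the optimality conditions as a change of variables, which gives the determinant inequality of Theorem 3.2.

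The results concern quadratic models at or near an optimum, including the optima of barrier problems. They do not assert that unmodified HOC converges globally.

## 2. HOC under perturbed linear constraints

We consider the problem

$$\text{Min}_{x}\ \sum_{j=1}^n f_j(x_j)\quad\text{subject to}\quad Ax=c,\quad x_j\in X_j\ \ (j=1,\dots,n), \tag{2.1}$$

under the following assumptions.

- **(A1)** The $m\times n$ matrix $A=(a_{rj})$ has full row rank and no zero column, and $\sum_j|a_{rj}|\le1$ for every row $r$.
- **(A2)** Each $X_j\subset[-1,1]$ is an interval with nonempty interior. The function $f_j$ is twice continuously differentiable on $X_j$ with $f_j''>0$, and $|f_j'|\to\infty$ at any endpoint that does not belong to $X_j$.
- **(A3)** The $c_r$ are independent Gaussian variables with means $\bar c_r$ and standard deviation $\sigma\in(0,1]$. All other data, including the decompositions, are fixed before $c$ is drawn.

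The numerical bounds are normalizations, so $\sigma$ is the error relative to the range of a constraint. Closed intervals represent ordinary bounds, and open intervals represent bounds enforced by a barrier. A linear inequality is written as an equation with a bounded slack variable.

### 2.1. Generic HOC algorithm

Decomposition $i$, for $i=1,\dots,k$, is given by its set $L_i$ of linking variables. *Problem $i$* is the minimization with these variables fixed at their current values, and it splits into independent subproblems. For $k=2$ we use the labels $\alpha$ and $\beta$. We assume that no variable is linking in every decomposition.

**Step 1.** Choose a feasible point.

**Step 2.** Solve Problems $1,\dots,k$ in turn, each from the solution of the preceding one.

**Step 3.** Repeat Step 2.

We also use two variants for equality constrained quadratic problems. A *parallel iteration* solves all $k$ problems from the same point and averages the solutions. *Extrapolation* after $l$ iterations minimizes the objective over the affine hull of the $l+1$ iterates, which is a problem in at most $l$ unknowns.

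### 2.2. Conductance of a design problem

The functional dependence table (FDT) records which variables occur in which constraints. For $v\in\mathbb R^n$, define

$$\operatorname{osc}_r(v):=\max_{j:\,a_{rj}\ne0}v_j-\min_{j:\,a_{rj}\ne0}v_j,\qquad \mathcal E(v):=\sum_{r=1}^m\operatorname{osc}_r(v)^2 .$$

The *conductance* between disjoint sets $S,S'$ of variables is

$$C(S,S'):=\min\{\mathcal E(v)\mid v=1\text{ on }S,\ v=0\text{ on }S'\}.$$

It depends only on the FDT and is the value of a convex quadratic program. Restricting $v$ to zeros and ones gives the least number of constraints that separate $S$ from $S'$. The conductance can be much smaller: it equals $W/R$ for $W$ parallel chains of $R$ constraints each.

### 2.3. Optimality conditions

Let $a_j$ be the $j$-th column of $A$, and let $\xi_j(t)$ minimize $f_j(x)-tx$ over $X_j$. By (A2), $\xi_j$ inverts $f_j'$ on the closed interval $f_j'(X_j)$ and is constant on either side of it. Thus $\xi_j$ is nondecreasing, locally Lipschitz, and continuously differentiable except at no more than two breakpoints. Put

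$$T(\lambda):=\sum_j a_j\,\xi_j(a_j^t\lambda),\qquad\lambda\in\mathbb R^m .$$

If $T(\lambda)=c$, then $x_j^*=\xi_j(a_j^t\lambda)$ is the unique solution of (2.1).

Let $F$ be the image under $A$ of the interior of $\prod_jX_j$. For $c\in F$, the convex function $\max_x[\lambda^t(Ax-c)-\sum_j f_j(x_j)]$ tends to infinity with $|\lambda|$. Its gradient is $T(\lambda)-c$, so $T(\lambda)=c$ has a solution. Every other feasible $c$ lies on the boundary of the convex set $F$, which has probability zero. We write

$$\mathbb E_F[Z]:=\mathbb E[Z\,\mathbf 1_{c\in F}],\qquad \mathbb P_F(\,\cdot\,):=\mathbb P(\,\cdot\ \text{and }c\in F).$$

Define $d_j:=1/f_j''(x_j^*)$ if $x_j^*$ is interior to $X_j$, and $d_j:=0$ otherwise. Let $D:=\operatorname{diag}(d_j)$. When no $a_j^t\lambda$ is a breakpoint, $d_j=\xi_j'(a_j^t\lambda)$ and $T'(\lambda)=ADA^t$. Let $U$ be the open set of such $\lambda$ at which $ADA^t$ is nonsingular.

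**Lemma 2.1.** *Almost every $c\in F$ belongs to $T(U)$. For any positive weights $w_j$, the map $\lambda\mapsto\sum_jw_ja_j\xi_j(a_j^t\lambda)$ is injective on $U$.*

**Proof:** The complement of $U$ consists of finitely many hyperplanes and of critical points of $T$. Its image has measure zero, by local Lipschitz continuity and Sard's theorem.

Suppose that $\lambda\in U$ and $\lambda'$ have the same image under the weighted map. Then

$$\sum_jw_j\,a_j^t(\lambda-\lambda')\,\big(\xi_j(a_j^t\lambda)-\xi_j(a_j^t\lambda')\big)=0 .$$

Every term is nonnegative. Hence $a_j^t(\lambda-\lambda')=0$ whenever $d_j>0$ at $\lambda$. These columns span $\mathbb R^m$, so $\lambda=\lambda'$. □

### 2.4. Properties of HOC

Let $J:=\{j\mid d_j>0\}$. The *quadratic model* with weights $D$ is

$$\text{Min}_{h}\ \sum_{j\in J}\frac{h_j^2}{2d_j}+b^th\quad\text{subject to}\quad Ah=0,\quad h_j=0\ \ (j\notin J), \tag{2.2}$$

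where $b$ is arbitrary and may depend on $c$. Newton steps on the active set have this form.

In the scaled variables $z_j=h_j/\sqrt{d_j}$, with $z_j=0$ for $j\notin J$, the feasible set is a subspace $N\subset\mathbb R^n$. The objective gap is $\frac12|e|^2$, where $e\in N$ is the error and $|\cdot|$ is the Euclidean norm. Let $\Pi$ and $\Pi_i$ be the orthogonal projectors onto $N$ and onto $N_i:=\{z\in N\mid z_j=0\text{ for }j\in L_i\}$. We write $\Pi[S,S']$ for a submatrix and use the superscript $+$ for the pseudoinverse.

1. Solving Problem $i$ replaces $e$ by $R_ie$, where
$$R_i:=\Pi-\Pi_i=\Pi[\cdot,L_i]\;\Pi[L_i,L_i]^+\;\Pi[L_i,\cdot]. \tag{2.3}$$
Indeed, the columns of $\Pi[\cdot,L_i]$ span the orthogonal complement of $N_i$ in $N$, and their Gram matrix is $\Pi[L_i,L_i]$.

2. Let $M:=\Pi_1+\dots+\Pi_k$, regarded as an operator on $N$. The **number of slow modes** $\nu$ is the number of eigenvalues of $M$ below $1/2$, counted with multiplicity. Since $M\succeq\Pi_i$, we always have $\nu\le\min_i|L_i|$.

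3. Let $\bar A$ consist of $A$ and the rows of the active bounds, and let $K_i$ be $\bar A$ with the unit rows of $L_i$ appended. The kernel of $M$ is the orthogonal complement of $\sum_iN_i$ in $N$. In terms of row spaces,
$$\dim\bigcap_i\mathrm{RS}(K_i)-\dim\mathrm{RS}(\bar A)=\dim\ker M\le\nu. \tag{2.4}$$
For $k=2$, the criterion of [11, Theorem 3.1] says that the left side is zero.

4. Let $\kappa(D)\ge1$ be the least number such that every nonzero eigenvalue of every $\Pi[L_i,L_i]$ is at least $1/\kappa(D)$. Equivalently, each attainable value $y$ of the scaled variables in $L_i$ is attained by some $z\in N$ with $|z|^2\le\kappa(D)|y|^2$.

The next lemma describes the effect of changing the weights. Its proof is the usual stable splitting argument [20].

**Lemma 2.2.** *Let $D'$ have the same support $J$ as $D$, and let $\Gamma:=\max_J(d_j'/d_j)/\min_J(d_j'/d_j)$. Then $\kappa(D')\le\Gamma\kappa(D)$. The $q$-th smallest eigenvalue of the corresponding operator $M'$ is at least $1/\Gamma$ times that of $M$.*

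**Proof:** In the variables $h$, the subspaces $N$ and $N_i$ do not depend on the weights. A ratio of squared norms changes by a factor of at most $\Gamma$. The first claim follows from Property 4.

Let $t>0$ be the $q$-th smallest eigenvalue of $M$. On a spectral subspace of codimension $q-1$, every $z$ is the sum of the vectors $z_i=\Pi_iM^{+}z\in N_i$, and $\sum_i|z_i|^2\le|z|^2/t$. With norms and inner products now taken for $D'$,

$$|z|^2=\sum_i\langle\Pi_i'z,z_i\rangle\le\langle M'z,z\rangle^{1/2}\,(\Gamma/t)^{1/2}|z| .$$

The Courant–Fischer theorem gives the second claim. □

## 3. Coupling between two sets of variables

The weights $D$ depend on all of $c$ and may be very badly scaled. We control them by comparing (2.1) with two problems in which column $j$ is multiplied by $e^{v_j}$ and by $e^{-v_j}$. We need the following lemma about a single row.

**Lemma 3.1.** *Fix $v\in\mathbb R^n$ and a row $r$. Let $\bar v_r$ be the midpoint of the range of $v$ over the variables of that row, and let $\rho_r$ be the density of $c_r$. For $x\in[-1,1]^n$ put*

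$$t:=\sum_ja_{rj}x_j,\qquad t^\pm:=\sum_je^{\pm(v_j-\bar v_r)}a_{rj}x_j .$$

*There is a probability density $\tilde\rho_r$, independent of $x$, such that*

$$\rho_r(t)\le\exp\!\Big(\frac{\operatorname{osc}_r(v)^2}{2\sigma^2}\Big)\sqrt{\tilde\rho_r(t^+)\,\tilde\rho_r(t^-)} .$$

**Proof:** Put $\Delta:=\operatorname{osc}_r(v)/2$, so that the exponent is $2\Delta^2/\sigma^2$. If $\Delta=0$, take $\tilde\rho_r=\rho_r$.

Suppose that $0<\Delta\le1$. By (A1), $t^\pm=t+p\pm q$, where

$$|p|\le\cosh\Delta-1\le\Delta^2,\qquad q^2\le\sinh^2\Delta\le2\Delta^2 .$$

Let $\tilde\rho_r$ be Gaussian with mean $\bar c_r$ and variance $(1+\eta)\sigma^2$, where $\eta:=\Delta^2/\sigma$. Write $y:=t-\bar c_r$. Since $(y+p)^2\le(1+\eta)(y^2+p^2/\eta)$,

$$\begin{aligned}
\log\frac{\rho_r(t)}{\sqrt{\tilde\rho_r(t^+)\tilde\rho_r(t^-)}}
&=\frac12\log(1+\eta)+\frac1{2\sigma^2}\Big(\frac{(y+p)^2+q^2}{1+\eta}-y^2\Big)\\
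&\le\frac\eta2+\frac{p^2/\eta+q^2}{2\sigma^2}\le\frac{\Delta^2}{\sigma}+\frac{\Delta^2}{\sigma^2}\le\frac{2\Delta^2}{\sigma^2}.
\end{aligned}$$

Finally, suppose that $\Delta>1$. Then $|t^\pm|\le e^\Delta$, and we take $\tilde\rho_r$ uniform on $[-e^\Delta,e^\Delta]$. The ratio of densities is at most

$$\frac{2e^\Delta}{\sigma\sqrt{2\pi}}\le e^{\Delta+1/\sigma}\le e^{2\Delta^2/\sigma^2}.\qquad\square$$

The following inequality is the source of all the probabilistic bounds in this article. Its right side does not depend on the objective.

**Theorem 3.2.** *Assume* (A1)–(A3). *For every fixed $v\in\mathbb R^n$, with $V:=\operatorname{diag}(v)$,*

$$\mathbb E_F\left[\frac{\sqrt{\det(Ae^VDA^t)\,\det(Ae^{-V}DA^t)}}{\det(ADA^t)}\right]\le\exp\Big(\frac{\mathcal E(v)}{2\sigma^2}\Big). \tag{3.1}$$

**Proof:** Define maps $T^\pm:\mathbb R^m\to\mathbb R^m$ by

$$T^\pm_r(\lambda):=e^{\mp\bar v_r}\sum_je^{\pm v_j}a_{rj}\,\xi_j(a_j^t\lambda).$$

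By Lemma 2.1, the maps $T$, $T^+$ and $T^-$ are injective on $U$. The Jacobian determinants of the last two are

$$\mathcal J^\pm=e^{\mp\sum_r\bar v_r}\det(Ae^{\pm V}DA^t)>0 .$$

The scalar factors cancel in the product $\mathcal J^+\mathcal J^-$.

Let $\rho$ and $\tilde\rho$ be the products of the densities $\rho_r$ and $\tilde\rho_r$. Substitute $c=T(\lambda)$ in the expectation. The Jacobian of this substitution cancels the denominator, so the left side of (3.1) is at most

$$\int_U\sqrt{\mathcal J^+\mathcal J^-}\;\rho(T(\lambda))\,d\lambda .$$

Apply Lemma 3.1 to every row, with $x_j=\xi_j(a_j^t\lambda)$, and then the Cauchy–Schwarz inequality. The integral is at most

$$e^{\mathcal E(v)/(2\sigma^2)}\Big(\int_U\mathcal J^+\tilde\rho(T^+(\lambda))\,d\lambda\Big)^{1/2}\Big(\int_U\mathcal J^-\tilde\rho(T^-(\lambda))\,d\lambda\Big)^{1/2}.$$

By injectivity, the last two integrals are the $\tilde\rho$-probabilities of $T^+(U)$ and $T^-(U)$. Each is at most one. □

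We now turn the determinants into singular values. Throughout, lists of singular values are decreasing and are padded with zeros.

**Theorem 3.3.** *Assume* (A1)–(A3). *Let $S,S'$ be fixed disjoint sets of variables, and let $C>0$ satisfy $C\ge C(S,S')$. Let $\tau_1,\tau_2,\dots$ be the singular values of $\Pi[S,S']$. Then, for every $\theta\ge0$,*

$$\mathbb E_F\Big[\prod_q\max(1,e^\theta\tau_q)\Big]\le e^{2\theta^2C/\sigma^2}. \tag{3.2}$$

*In particular, for every $l\ge1$,*

$$\mathbb E_F[\tau_1\cdots\tau_l]\le e^{-\sigma^2l^2/(8C)}. \tag{3.3}$$

**Proof:** Choose $v$ equal to $2\theta$ on $S$ and to $0$ on $S'$, with $\mathcal E(v)\le4\theta^2C$. The matrix

$$B:=(ADA^t)^{-1/2}AD^{1/2}$$

has orthonormal rows, and $\Pi+B^tB$ is the coordinate projector onto $J$. Hence $\Pi[S,S']=-(B^tB)[S,S']$.

Consider $Y:=e^{V/2}B^tBe^{-V/2}$. This matrix is idempotent and has rank $m$. It acts as the identity on its range, so all its $m$ nonzero singular values are at least one. Their squares are the eigenvalues of $(Be^VB^t)(Be^{-V}B^t)$. The product of these singular values is therefore the quotient in (3.1).

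The submatrix $Y[S,S']$ equals $-e^\theta\,\Pi[S,S']$. Its $q$-th singular value cannot exceed that of $Y$. Thus $\prod_q\max(1,e^\theta\tau_q)$ is at most the quotient in (3.1), and Theorem 3.2 gives (3.2).

It follows that $\mathbb E_F[\tau_1\cdots\tau_l]\le\exp(-\theta l+2\theta^2C/\sigma^2)$. Taking $\theta=\sigma^2l/(4C)$ proves (3.3). □

## 4. Conditions for fast convergence

Assign each variable to a decomposition in which it is not linking. This gives a partition $\Omega_1,\dots,\Omega_k$ of the variables with $\Omega_i\cap L_i=\emptyset$, which we fix before $c$ is drawn. Theorem 4.1 bounds the number of slow modes by the conductances between the sets $\Omega_i$ and $L_i$.

**Theorem 4.1.** *Assume* (A1)–(A3), *and let $C:=\sum_iC(L_i,\Omega_i)$. For all $\kappa\ge1$ and $t\ge0$,*

$$\mathbb P_F\Big(\kappa(D)\le\kappa\ \text{ and }\ \nu\ge\frac{4C}{\sigma^2}\log(16k\kappa)+kt\Big)\le e^{-t}.$$

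**Proof:** Put $\tau:=1/(4\sqrt{k\kappa})$, and let $\nu_i$ be the number of singular values of $\Pi[L_i,\Omega_i]$ above $\tau$. We first show that

$$\kappa(D)\le\kappa\quad\Longrightarrow\quad\nu\le\nu_1+\dots+\nu_k. \tag{4.1}$$

For $z\in N$, let $z^{(i)}$ agree with $z$ on $\Omega_i$ and vanish elsewhere. Require each $z^{(i)}$ to be orthogonal to the first $\nu_i$ right singular vectors of $\Pi[L_i,\Omega_i]$. These conditions define a subspace of $N$ of codimension at most $\sum_i\nu_i$. On that subspace, (2.3) gives

$$|R_iz^{(i)}|\le\sqrt\kappa\,\tau\,|z^{(i)}|=\frac{|z^{(i)}|}{4\sqrt k}.$$

Since $z=\Pi_iz+R_iz$ and $\sum_i|z^{(i)}|^2=|z|^2$,

$$|z|^2=\sum_i(\Pi_iz)^tz^{(i)}+\sum_iz^tR_iz^{(i)}\le(z^tMz)^{1/2}|z|+\tfrac14|z|^2 .$$

Thus $z^tMz\ge\frac9{16}|z|^2$ on the subspace, which proves (4.1).

Now put $\Lambda:=\log(1/\tau)=\frac12\log(16k\kappa)>1$. Taking $\theta=2\Lambda$ in (3.2) gives

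$$\mathbb E_F[e^{\Lambda\nu_i}]\le\exp\big(8\Lambda^2C(L_i,\Omega_i)/\sigma^2\big).$$

By Hölder's inequality,

$$\mathbb E_F\big[e^{\Lambda\sum_i\nu_i/k}\big]\le\exp\big(8\Lambda^2C/(k\sigma^2)\big).$$

Markov's inequality shows that $\sum_i\nu_i\ge8\Lambda C/\sigma^2+kt$ has $\mathbb P_F$-probability at most $e^{-\Lambda t}\le e^{-t}$. □

The next corollary shows that $\nu$ additional unknowns suffice to repair the method.

**Corollary 4.2.** *Let $N_0$ be the span of the $\nu$ slow eigenvectors of $M$. Add to Step 2 a minimization along $N_0$. Then each cycle multiplies the objective gap of (2.2) by at most*

$$1-\frac1{2(k+1)^2}.$$

*If no bound is active at $x^*$, the same cycle applied to (2.1) converges linearly from every feasible point sufficiently close to $x^*$.*

**Proof:** Let $\Pi_0$ project onto $N_0$, so that $\Pi_0+M\succeq\frac12I$ on $N$. Let $\Delta_0,\dots,\Delta_k$ be the successive corrections in a cycle that takes $e$ to $e'$. By orthogonality, $\sum_i|\Delta_i|^2=|e|^2-|e'|^2$. Moreover, $|\Pi_ie|\le\sum_{q\le i}|\Delta_q|$. Therefore

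$$\tfrac12|e|^2\le\sum_{i=0}^k|\Pi_ie|^2\le(k+1)^2\big(|e|^2-|e'|^2\big).$$

If no bound is active, the implicit function theorem shows that the cycle for (2.1) is continuously differentiable near $x^*$. In scaled variables, its derivative at $x^*$ is the contraction $e\mapsto e'$. □

For network problems, $\kappa(D)$ can be bounded over all active sets at once. This limits the failure of the row space criterion without any knowledge of the solution.

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose that $A$ is a totally unimodular matrix with rescaled rows, and that $1\le f_j''\le\Gamma$ for all $j$. Except with $\mathbb P_F$-probability $e^{-t}$,*

$$\dim\bigcap_i\mathrm{RS}(K_i)-\dim\mathrm{RS}(\bar A)\le\nu<\frac{4C}{\sigma^2}\log(16kn^2\Gamma)+kt .$$

**Proof:** A null vector $h$ of $A$ supported in $J$ is a sum of positive multiples of null vectors with entries $0,\pm1$ whose signs conform to those of $h$ [14]. Discard the summands that vanish on $L_i$. What remains has the same restriction $y$ to $L_i$, and all its entries are at most $\|y\|_1$ in absolute value. Its squared norm is at most $n^2|y|^2$.

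Thus the condition number for unit weights on $J$ is at most $n^2$. Lemma 2.2 gives $\kappa(D)\le n^2\Gamma$. Apply Theorem 4.1 and (2.4). □

Corollary 4.2 does not address the cost of finding $N_0$. When plain HOC converges, however slowly, extrapolation makes it unnecessary to find $N_0$. The polynomial used below is the standard one for outlying eigenvalues in the conjugate gradient method [1].

Let $k=2$. Start from any solution of Problem $\alpha$ for the model (2.2), and perform $l$ iterations, each consisting of Problem $\beta$ followed by Problem $\alpha$. Then extrapolate. Let $\varepsilon_l$ be the largest ratio of the final to the initial error norm, over all starts and all $b$.

**Theorem 4.4.** *Assume* (A1)–(A3). *Let $C>0$ satisfy $C\ge C(L_\alpha,L_\beta)$, and let $\kappa\ge1$. Let $\mathcal G$ be the event that $\kappa(D)\le\kappa$ and $M\succeq\kappa^{-1}I$. Then*

$$\mathbb E_F[\varepsilon_l\mathbf 1_{\mathcal G}]\le\kappa^{3l}\,e^{-\sigma^2l^2/(8C)} .$$

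*For $0<\varepsilon<1$, this expectation is at most $\varepsilon$ whenever*

$$l\ge\frac{48C}{\sigma^2}\log\kappa+\frac4\sigma\sqrt{C\log(1/\varepsilon)} .$$

**Proof:** The initial error $e$ lies in the range of $R_\alpha$, and each iteration multiplies it by $H:=R_\alpha R_\beta R_\alpha$. The eigenvalues of $H$ are $s_q^2$, where the $s_q$ are the singular values of $R_\alpha R_\beta$. By (2.3), these are also the singular values of

$$(\Pi[L_\alpha,L_\alpha]^+)^{1/2}\;\Pi[L_\alpha,L_\beta]\;(\Pi[L_\beta,L_\beta]^+)^{1/2}.$$

On $\mathcal G$ we therefore have $s_q\le\kappa\tau_q$, where the $\tau_q\le1$ are the singular values of $\Pi[L_\alpha,L_\beta]$. If $s_q>0$ and $z$ is a corresponding unit eigenvector of $H$, then $1-s_q^2=z^tMz$. Hence $1-s_q^2\ge1/\kappa$ for every $q$.

Extrapolation minimizes $|p(H)e|$ over polynomials of degree at most $l$ with $p(1)=1$. Take

$$p(t)=\prod_{q=1}^l\frac{t-s_q^2}{1-s_q^2}.$$

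This polynomial vanishes at the first $l$ eigenvalues, and the others lie in $[0,s_l^2]$. Consequently

$$\varepsilon_l\le\prod_{q=1}^l\frac{s_q^2}{1-s_q^2}\le\kappa^{3l}\,\tau_1\cdots\tau_l .$$

The first claim follows from (3.3). For $l$ as stated, $3l\log\kappa\le\sigma^2l^2/(16C)$ and $e^{-\sigma^2l^2/(16C)}\le\varepsilon$. □

We finally consider weights that are only close to those at the optimum. The linear program

$$\text{Min}_x\ g^tx\quad\text{subject to}\quad Ax=c,\quad-1\le x_j\le1 \tag{4.2}$$

has barrier problems of the form (2.1), with $f_j(x)=g_jx-\mu\log(1-x^2)$ on $(-1,1)$. A short-step method can keep its weights within a factor of two of those at the successive barrier optima [13].

**Corollary 4.5.** *Assume* (A1) *and* (A3), *and let $C$ be as in Theorem 4.1. Suppose that for $D=I$ we have $\kappa(I)\le\kappa_0$ and $M\succeq\kappa_0^{-1}I$. Fix $\delta,p,\varepsilon\in(0,1)$ and $K$ barrier parameters, all at least $\mu_0>0$. Put*

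$$\kappa:=4\kappa_0\Big(\frac{2n+2\|g\|_1/\mu_0}{\delta}\Big)^2,\qquad\bar\nu:=\frac{4C}{\sigma^2}\log(16k\kappa)+k\log\frac Kp .$$

*Outside an event of probability $p$, the following holds whenever (4.2) has a feasible point with all $|x_j|\le1-\delta$. Let $D$ be the weight matrix of any of the $K$ barrier problems, and let $D'$ be diagonal with $D/2\preceq D'\preceq2D$. Then*

$$\big\lceil\bar\nu+8k\big(\bar\nu\log(k\kappa)+\log(1/\varepsilon)\big)\big\rceil$$

*parallel iterations, followed by extrapolation, reduce the error in the model with weights $D'$ by a factor $\varepsilon$.*

**Proof:** Let $x$ be a barrier optimum and $\bar x$ the given feasible point. Write $s$ and $\bar s$ for their $2n$ distances to the bounds. Stationarity in the direction $\bar x-x$ gives

$$\sum_{q=1}^{2n}\frac{\bar s_q}{s_q}=2n+\frac{g^t(\bar x-x)}\mu\le2n+\frac{2\|g\|_1}{\mu_0}.$$

Since $\bar s_q\ge\delta$ and $2\mu\le f_j''\le2\mu/\min_qs_q^2$, we obtain $\max_jd_j/\min_jd_j\le\kappa/(4\kappa_0)$. By Lemma 2.2, $\kappa(D)\le\kappa$ and $M'\succeq\kappa^{-1}I$.

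Theorem 4.1 and a union bound give $\nu\le\bar\nu$ for all $K$ problems, outside an event of probability $p$. By Lemma 2.2 again, the eigenvalues of $M'$ other than its $\nu$ smallest, $t_1,\dots,t_\nu$, lie in $[1/8,k]$.

A parallel iteration multiplies the error by $I-M'/k$. Extrapolation after $l$ iterations therefore does at least as well as the polynomial

$$(1-t/k)^{l-\nu}\prod_{q=1}^\nu(1-t/t_q)$$

applied to $M'$. On the spectrum of $M'$, its absolute value is at most $(k\kappa)^\nu e^{-(l-\nu)/(8k)}$. This is at most $\varepsilon$ for the stated $l$. □

**Remark 4.6.** The hypothesis involving $\kappa_0$ concerns only $A$ and the decompositions, and it is automatic for problems in inequality form. Suppose that each row has its own nonlinking slack variable, with coefficient at least $\gamma$ in absolute value. Any change $y$ of the other variables extends to a null vector of squared norm at most $(1+m/\gamma^2)|y|^2$. Applying this extension to $L_i$ and to each $\Omega_i$ shows that $\kappa_0=1+m/\gamma^2$ is admissible.

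**Remark 4.7.** The perturbed problem need not be feasible. To condition Theorem 4.1 on feasibility, replace $t$ by $t+\log(1/\mathbb P(c\in F))$ in the bound on $\nu$.

## 5. Decompositions and examples

### 5.1. Obtaining decompositions of small conductance

Suppose that variables and constraints are attached to the sites of a cubical mesh in $\mathbb Z^d$, with boundedly many at each site. Suppose also that each constraint involves only variables within distance one of its site in the maximum norm. For an integer $w\ge3$, decompositions $i=1,\dots,d+1$ can be obtained as follows.

1. Let the $i$-th wall consist of the sites with some coordinate congruent to $iw$ or $iw+1$ modulo $(d+1)w$.
2. Let $L_i$ consist of the variables on this wall that occur in more than one constraint. The resulting subproblems have diameter $O(dw)$.
3. Assign each variable to a set $\Omega_i$ for which its distance from the $i$-th wall is at least $(w-1)/2$.

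Step 3 is possible because each of the $d$ coordinates rules out at most one of the $d+1$ walls.

Let $v$ decrease linearly with distance from the $i$-th wall, from one on the wall to zero at distance $(w-1)/2$, and let it vanish beyond. Then $\operatorname{osc}_r(v)\le4/(w-1)$, and so

$$C\le\frac{16(d+1)\,m}{(w-1)^2}.$$

On a uniformly occupied mesh of fixed dimension, there are of order $n/w$ linking variables, whereas $C=O(n/w^2)$. For $d=2$ the walls enclose of order $n/w^2$ cells. Apart from its tail term, Theorem 4.1 then allows $O(\sigma^{-2}\log(2\kappa))$ slow modes per cell, whatever the size of the cells.

For two decompositions of a square planar mesh, place straight walls at one third and two thirds of the width. A function that is linear between the walls gives $C(L_\alpha,L_\beta)=O(1)$. If $\kappa$ and $1/\varepsilon$ are polynomial in $n$, Theorem 4.4 requires $O(\sigma^{-2}\log n)$ iterations.

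### 5.2. Illustrative examples

One family of problems shows both that the perturbation is needed and that the dependence on $C/\sigma^2$ is correct. Take $W$ disjoint chains of even length $R$. Each has variables $x_0,\dots,x_R,u_1,\dots,u_R$ in $[-1,1]$, with objective and constraints

$$\frac12\sum_tx_t^2+\frac\omega2\sum_tu_t^2,\qquad\frac{x_t-x_{t-1}-u_t}3=c_t\quad(t=1,\dots,R).$$

The stiffness $\omega>0$ may vary between chains. Let $L_\alpha$ contain all the $x_0$ and $L_\beta$ all the $x_R$. Then $C(L_\alpha,L_\beta)=W/R$. Splitting every chain at its midpoint gives $C\le4W/R$ in Theorem 4.1.

On a chain with no active bound, the block of $\Pi$ indexed by $x_0,\dots,x_R$ is $G=(I+\omega\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of the path. This matrix is stochastic, and

$$G_{00}=G_{RR}\ge\frac1{R+1},\qquad2(G_{00}-G_{0R})\le\frac R\omega .$$

Put $s:=G_{0R}/G_{00}$. The chain contributes the eigenvalue $s^2$ to $H$ and the eigenvalue $1-s$ to $M$. The value $s$ is continuous in $\omega$, tends to zero as $\omega\to0$, and satisfies $1-s\le R(R+1)/(2\omega)$.

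**Example 5.1 (no perturbation).** Let $c=0$ and $W=R$, so that $C(L_\alpha,L_\beta)=1$ and $n$ is of order $W^2$. No bound is active. Choose the stiffnesses so that the values $s^2$ are the $W$ Chebyshev extreme points of the interval $[\frac12,1-W^{-2}]$. Then $\nu=W$, and the conditions defining $\mathcal G$ hold with $\kappa=2W^2$.

Let $p$ have degree less than $W$, with $p(1)=1$. By Lagrange interpolation at these points, $|p|$ is at least $1/\mathsf T_{W-1}(1+8/W^2)\ge e^{-4}$ at one of them, where $\mathsf T$ denotes the Chebyshev polynomial. An initial error with equal components on the chains gives

$$\varepsilon_l\ge e^{-4}/\sqrt W\qquad\text{for all }l<W .$$

Without perturbation, reaching accuracy $1/n$ can thus take of order $\sqrt n$ extrapolated iterations, even with unit conductance and polynomial $\kappa$.

**Example 5.2 (sharpness).** Let $\bar c=0$ and $\omega=4R^2$. Let $R$ be the largest even integer not exceeding $1/(72\sigma^2)$. Take $W=qR$ for a fixed positive integer $q$, and let $\sigma\to0$. With probability tending to one, all $|c_t|<1/3$, so the problem is feasible.

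On one chain, put $S_0=0$ and $S_t=3(c_1+\dots+c_t)$. The minimizer without bounds is

$$x=S-GS,\qquad u_t=(GS)_{t-1}-(GS)_t .$$

It is interior if $\max_t|S_t|<1/2$. By Kolmogorov's inequality, this has probability at least $1-36\sigma^2R\ge1/2$. Such a chain has $1-s\le1/4$ and contributes a slow mode. The chains are independent, so with probability tending to one,

$$\nu\ge\frac W3\ge\frac{C}{900\,\sigma^2}.$$

The proof of Corollary 4.3 gives $\kappa(D)\le4n^2R^2$ here. Theorem 4.1 is therefore sharp up to its logarithmic factor.

## 6. Conclusion

For separable convex problems with bounded variables and Gaussian right-hand sides, the number of directions in which HOC is slow at the optimum can be bounded before the problem is solved. The bound is a conductance of the FDT, multiplied by $\sigma^{-2}$ and the logarithm of a condition number. This suggests choosing the decompositions jointly to minimize conductance, since a long interface may carry only a few slow modes.

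Two questions remain open. One is whether the additional subproblem of Corollary 4.2 can be constructed from local computations alone. The other is whether conductance also bounds the total number of coordination steps from a distant starting point; Corollary 4.5 bounds only the number needed for each Newton step.
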